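\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\SDR}{\mathrm{SDR}}
\newcommand{\Pow}{\mathrm{Power}}

\begin{document}
\title{Minimax Power-Optimal Risk Control via Balanced and Audited Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A screening procedure should recover as many good candidates as possible while limiting the selective discovery risk (SDR), the expected average loss of its selections. Wang et al.\ (2026) showed that a calibrated standardized margin does this asymptotically, for binary loss in a location--scale model, relative to rules that treat each candidate separately. We introduce Balanced and Audited Selection (BAS), which controls SDR in finite samples for every distribution and bounded loss. We compare its power with the best of \emph{all} rules that know the distribution, including randomized rules that inspect the whole test batch. With $n$ calibration points and a correctly ordered score, the gap is $O(\sqrt{\log\log n/n})$, uniformly over the test size $m\ge1$. We prove a matching minimax lower bound for every $m\ge n$, so the iterated logarithm is necessary. An imperfect score adds a term linear in its error. For arbitrary models and losses, a plug-in version has gap $O(n^{-1/2})$ plus a term linear in the regression error.
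\end{abstract}

\section{Introduction}

Predictive models are routinely used to shortlist compounds, patients or generated answers before their quality is known. Every poor item on the list has a cost, which may be binary or graded. Every good item left off the list is a missed discovery.

Risk-controlled selection limits the first kind of error and then maximizes power. The UNEC procedure of \citet{wang} thresholds a standardized margin at an empirically calibrated cutoff. Their Theorem~1 gives asymptotic SDR control, and their Theorem~3 gives asymptotic power optimality. The latter concerns binary loss in a location--scale model and needs regularity at the cutoff. It is an iterated limit, without a rate, in which the calibration, training and test sizes diverge in that order. Its benchmark is the best observation-wise rule, which can be far weaker than the best rule \citep{heller,nie}. This leaves a basic question: how closely can a procedure with exact, distribution-free risk control approach the unrestricted oracle?

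We answer it with \emph{Balanced and Audited Selection} (BAS), which can use the UNEC score but calibrates it differently. BAS controls SDR at every sample size (Theorem~\ref{thm:valid}). Its power approaches that of the unrestricted oracle at an explicit rate, for general bounded losses and simultaneously for all test sizes (Theorem~\ref{thm:power}). In the location--scale setting this strengthens both guarantees of \citet{wang} under fewer assumptions (Corollary~\ref{cor:ls}). Finally, for correctly ordered scores our rate $\sqrt{\log\log n/n}$ is the best that any procedure can achieve uniformly in the test size (Theorem~\ref{thm:lower}).

\section{Background and Related Work}

\paragraph{Problem setup}
We have $n$ calibration pairs and $m$ test pairs $(X,Y)$, i.i.d.\ from $P$, with the test responses hidden. Each pair has a loss $L=\ell(X,Y)\in[0,1]$ and a success indicator $W=\1\{Y\in\mathcal R_1(X)\}$. Thresholds or intervals attached to individual observations can be included in $X$. Functions fitted on an independent training sample are treated as fixed. Put $l_P(x)=\E[L\mid X=x]$ and $r_P(x)=\E[W\mid X=x]$. For numbers $g_j$ and a set $S$, write $\bar g(S)=\sum_{j\in S}g_j/(1\vee|S|)$. Indexing the test points by $1,\dots,m$, we use the criteria of \citet{wang}:
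\[
\SDR(\widehat S)=\E\bar L(\widehat S),\qquad
\Pow(\widehat S)=\E\frac{\sum_{j\in\widehat S}W_j}{1\vee\sum_{j=1}^mW_j}.
\]
When $L=1-W$, SDR is the false discovery rate (FDR). Our benchmark at level $q\in(0,1)$ is
\[
V_m(P)=\sup\{\Pow(S):\SDR(S)\le q\}.
\]
Here $S$ may depend on $P$, the labeled data, all test covariates and external randomness.

\paragraph{Conformal selection}
\citet{jin} control FDR in finite samples with conformal $p$-values. SCoRE \citep{bai} controls SDR for bounded losses with $e$-values and identifies the asymptotically best score for that construction. \citet{qin} obtain asymptotic optimality through a Neyman--Pearson ranking. These power analyses compare scores or population selection regions, and do not concern $V_m(P)$. For informative prediction sets, \citet{solomon} also start from an oracle policy and calibrate it for finite-sample error control.

\paragraph{Optimal multiple testing}
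The closest work on our benchmark is in the two-group model. \citet{heller} derive the optimal FDR policy for a known distribution and finite $m$ by Lagrangian duality. Our batch rule adapts theirs. \citet{nie} show that, as $m\to\infty$, the optimum randomizes between two thresholds and can strictly beat every observation-wise rule. They also give a data-driven version with asymptotic guarantees. Our contribution is to attain the oracle value under exact distribution-free control, uniformly in $m$, and to determine the minimax cost.

\paragraph{Risk control}
Conformal risk control \citep{crc} handles monotone losses by treating calibration and test points symmetrically. We borrow that symmetry at the level of batches. Extensions to non-monotone losses include \citet{angelopoulos} and \citet{aldirawi}. Our final step instead multiplies independent estimates, in the spirit of a Bernoulli factory \citep{keane}. We also need a weighted form of the lemma of \citet{marshall}. Unweighted bounds for isotonic calibration appear in \citet{rossellini}.

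\section{Balanced and Audited Selection (BAS)}

Set
\[
K=\lceil1/q\rceil,\qquad N=\lfloor n/(K+3)\rfloor,\qquad M=m\wedge N,\qquad B=\lfloor N/M\rfloor .
\]
If $N<16$, BAS selects nothing. Otherwise it takes $K+3$ disjoint calibration folds of size $N$. A \emph{batch} consists of $M$ observations and a \emph{pool} consists of $B$ batches, so each fold supplies one pool. Observations are ranked by decreasing score $Z(X)$. Ties are broken by independent uniform variables, which we include in $X$.

\paragraph{Working model}
BAS has two versions, which differ in how they obtain estimates $(\tilde l,\tilde r)$ of $(l_P,r_P)$.

The \emph{isotonic version} needs only the score. On fold~1 it fits isotonic regressions, with $\tilde l$ nondecreasing and $\tilde r$ nonincreasing down the ranking. A new point inherits the fitted values of the nearest fold-1 point ranked at or above it, or $(0,1)$ if there is none. This version uses $\eps=\sqrt{\log\log N/N}$.

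The \emph{plug-in version} takes any pretrained $\tilde l,\tilde r$ with values in $[0,1]$. It uses $Z\equiv0$ and $\eps=N^{-1/2}$.

Both versions work with the pair $\hat\theta=(\hat l,\hat r)$ defined by
\[
\hat l=\eps+(1-\eps)\tilde l,\qquad \hat r=(1-\eps)\tilde r .
\]

\paragraph{Batch rule}
Given a pair $\theta=(l,r)$ and a batch, write $l_j=l(X_j)$ and $r_j=r(X_j)$. With independent $W_j\sim\mathrm{Bernoulli}(r_j)$, define
\[
\Pi_r(S)=\E\Big[\frac{\sum_{j\in S}W_j}{1\vee\sum_jW_j}\,\Big|\,X_1,\dots,X_M\Big],\qquad
\Pi^\circ_r(S)=\frac{\sum_{j\in S}r_j}{1\vee\sum_jr_j}.
\]
For $\lambda\in[0,1/q]$, let
\[
J_\lambda(S)=\Pi_r(S)-\lambda\bar l(S),\qquad \Phi_\lambda=\max_SJ_\lambda(S).
\]
Since $\Pi_r(S)$ has the form $\sum_{j\in S}\omega_j$, a best set of size $s$ consists of the $s$ units with the largest index $\omega_j-\lambda l_j/s$. We break ties by rank and let $S_\lambda$ be this set for the smallest maximizing size, which may be zero.

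When $m>N$, BAS uses $\Pi^\circ$ in place of $\Pi$. The index is then linear in $(l,r)$ and can be evaluated at any $x$. Let $A_\lambda$ be the set of $x$ that satisfy $l(x)\le\max_{j\in S_\lambda}l_j$ and come no later than the last selected unit in the index order. Put $A_\lambda=\emptyset$ if $S_\lambda=\emptyset$. Thus $S_\lambda=\{j:X_j\in A_\lambda\}$.

\paragraph{Balancing}
For $\lambda_0\in[0,1/q]$, let $\Lambda(\lambda_0)$ consist of $\lambda_0$ and the points $\lambda_0\pm2^i/N$, $i\ge0$, clipped to $[0,1/q]$. This grid has $O(\log(N/q))$ points and contains both endpoints. To \emph{balance} a pool, compute the sets $S_{\lambda,b}$ under $\hat\theta$ in each batch $b$. Then choose a probability vector $\alpha$ on $\Lambda(\lambda_0)$ to
\begin{equation}\label{eq:lp}
\text{maximize }\sum_\lambda\alpha_\lambda\frac1B\sum_b\Pi_{\hat r}(S_{\lambda,b})
\quad\text{subject to}\quad
\sum_\lambda\alpha_\lambda\frac1B\sum_b\bar{\hat l}(S_{\lambda,b})\le q .
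\end{equation}
The point mass at $1/q$ is feasible because $\Phi_{1/q}\ge0$. Ties are resolved by a fixed rule that depends only on the displayed batch averages.

\begin{algo}[BAS]\leavevmode
\begin{enumerate}
\item Construct $\hat\theta$. On fold~2, find a minimizer $\lambda_0\in[0,1/q]$ of $\lambda q+B^{-1}\sum_b\Phi_{\lambda,b}$.
\item If $m\le N$, balance the pool formed by the test batch and $B-1$ batches of fold~3. Draw $\lambda\sim\alpha$, and let $\widetilde S$ be the set $S_\lambda$ of the test batch. Separately balance each of the last $K$ folds, using its own weights $\alpha$, and record its realized loss
\[
\hat\rho_i=\sum_\lambda\alpha_\lambda\frac1B\sum_b\bar L(S_{\lambda,b}),\qquad i=1,\dots,K.
\]
\item If $m>N$, balance fold~3, draw $\lambda\sim\alpha$, and let $\widetilde S$ consist of the test points in $A_\lambda$. Set $\hat\rho_i=\sum_\lambda\alpha_\lambda\widehat Q_i(A_\lambda)$, where $\widehat Q_i(A)$ is the mean loss of the points of fold $3+i$ in $A$. If there are no such points, set $\widehat Q_i(A)=\1\{A\ne\emptyset\}$.
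\item Return $\widehat S=\widetilde S$ with probability
\[
\prod_{i=1}^K\min\Big\{1,\frac{1-\hat\rho_i}{1-q}\Big\},
\]
and return $\widehat S=\emptyset$ otherwise.
\end{enumerate}
\end{algo}

Balancing lets batches share the risk budget, as the oracle does. Because the test batch belongs to the pool, the working risk constraint holds in expectation without a correction of order $1/B$. The last step is the \emph{audit}, which protects against any error in the working model.

\section{Theoretical Guarantees}

\subsection{Risk control and power analysis}

Risk control requires no assumption on the score or the regression estimates.

\begin{thm}[Finite-sample SDR control]\label{thm:valid}
For every $P$, every loss with values in $[0,1]$ and all $n,m\ge1$, both versions of BAS satisfy $\SDR(\widehat S)\le q$.
\end{thm}

In particular, $\Pow(\widehat S)\le V_m(P)$. Our main result bounds the difference.

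\begin{thm}[Power optimality among all selection rules]\label{thm:power}
Let $n\ge16$ and $P(W=1)\ge\gamma>0$. There is a constant $C$, depending only on $q$ and $\gamma$, for which the following hold.
\begin{enumerate}
\item[(a)] Let $l_0,r_0:\mathbb R\to[0,1]$ be nonincreasing and nondecreasing, respectively. If $|l_P-l_0(Z)|\vee|r_P-r_0(Z)|\le\Delta$ almost surely, then isotonic BAS satisfies
\[
\sup_{m\ge1}\{V_m(P)-\Pow(\widehat S)\}\le C\Big(\sqrt{\frac{\log\log n}{n}}+\Delta\Big).
\]
\item[(b)] If $|l_P-\tilde l|\vee|r_P-\tilde r|\le\Delta$ almost surely, then plug-in BAS satisfies
\[
\sup_{m\ge1}\{V_m(P)-\Pow(\widehat S)\}\le C\big(n^{-1/2}+\Delta\big).
\]
\end{enumerate}
\end{thm}

BAS does not use $l_0,r_0,\gamma$ or $\Delta$. Atoms, flat risk curves and the absence of a feasible cutoff are all allowed. Part~(b) places no structure on the model or the loss. Part~(a) does not follow from~(b), since a monotone function cannot in general be estimated faster than $n^{-1/3}$, even in $L^1$. The proof shows that the batch rule is sensitive only to \emph{integrated} estimation errors.

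\subsection{The location--scale model and minimax optimality}

Let $Y=\mu(X)+\sigma(X)\zeta$, where $\sigma>0$ and $\zeta$ is independent of $X$ with continuous distribution function $F$. Take $W=\1\{Y\ge c\}$ and $L=1-W$. The UNEC score and its oracle version are $Z=(\hat\mu-c)/\hat\sigma$ and $Z^o=(\mu-c)/\sigma$. Write $\varpi_F$ for the modulus of continuity of $F$.

\begin{corollary}[Location--scale model]\label{cor:ls}
If $P(Y\ge c)\ge\gamma>0$, isotonic BAS with score $Z$ has FDR at most $q$. For $n\ge16$, averaging over the training sample,
\[
\sup_{m\ge1}\{V_m(P)-\Pow(\widehat S)\}\le C\Big(\sqrt{\frac{\log\log n}{n}}+\E\,\varpi_F(\|Z-Z^o\|_\infty)\Big).
\]
Suppose also that $\|\hat\mu-\mu\|_\infty$ and $\|\hat\sigma-\sigma\|_\infty$ tend to zero in probability, $\|\mu-c\|_\infty<\infty$ and $\inf\sigma>0$. Then the bound vanishes as the training and calibration sizes diverge, at any relative speed.
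\end{corollary}

\begin{proof}
Since $l_P=F(-Z^o)$, apply Theorem~\ref{thm:power}(a) with $l_0(z)=F(-z)$ and $r_0=1-l_0$. The last claim follows from uniform continuity of $F$, bounded convergence and
$|Z-Z^o|\le|\hat\mu-\mu|/\hat\sigma+|\mu-c|\,|\hat\sigma-\sigma|/(\sigma\hat\sigma)$.
\end{proof}

These are the estimation conditions of \citet[Theorem~3]{wang}. Their conditions on the score distribution and the oracle cutoff are not needed.

\begin{remark}[The benchmarks can differ by almost one]
The following example illustrates the phenomenon found by \citet{nie}. Let $X$ be uniform on $(0,1)$, let $L=1-W$, and fix $p\in(q,1)$. Let $l_P$ increase strictly and continuously from $q/2$ to $p$, with $l_P(t)=(p+q)/2$. A Gaussian location model with bounded mean realizes this law. An observation-wise rule that selects with probability at least $\sqrt t$ has FDR at least
$\frac{p+q}2(1-\sqrt t)\{1-(1-\sqrt t)^m\}$.
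This exceeds $q$ for small $t$ and large $m$, so every feasible observation-wise rule then has power at most $\sqrt t/(1-p)$. Selecting everything with probability $q/p$ gives $V_m(P)\ge(q/p)(1-p^m)$. Now take $p$ close to $q$ and then $t$ small.
\end{remark}

We next show that the rate in Theorem~\ref{thm:power}(a) is sharp. Let $X$ be uniform on $(0,1)$, with $Z=-X$, $W=\1\{Y\ge0\}$ and $L=1-W$. Let $\mathcal M$ be the class of such laws with $l_P$ nondecreasing and $P(W=1)\ge(1-q)/2$. Define
\[
\mathfrak R_{n,m}=\inf_{\widehat S}\sup_{P\in\mathcal M}\{V_m(P)-\Pow(\widehat S)\},
\]
where the infimum is over all procedures with FDR at most $q$ on $\mathcal M$.

\begin{thm}[Minimax lower bounds]\label{thm:lower}
There are $c_q>0$ and $n_q$ such that, for $n\ge n_q$,
\[
\mathfrak R_{n,m}\ge\frac{c_q}{\sqrt n}\quad\text{for all }m\ge1,\qquad
\mathfrak R_{n,m}\ge c_q\sqrt{\frac{\log\log n}{n}}\quad\text{for all }m\ge n .
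\]
Consequently $\sup_m\mathfrak R_{n,m}\asymp\sqrt{\log\log n/n}$, and isotonic BAS attains this rate.
\end{thm}

Thus requiring validity outside $\mathcal M$ costs at most a constant factor in the worst-case gap. The iterated logarithm arises because about $\log n$ geometrically spaced selection sizes can be nearly tied, and only the oracle knows which is best.

\section{Discussion}

Exact SDR control is compatible with the power of the unrestricted oracle at every test size, and a correct ranking is enough to achieve both. For $m<n$, our upper and lower bounds differ by a factor $\sqrt{\log\log n}$. The sharp lower bound concerns correctly ordered scores. Within the location--scale submodel, our argument gives only the $n^{-1/2}$ lower bound.

The results are theoretical. We have not optimized the constants, and splitting into $\lceil1/q\rceil+3$ folds may be costly for small samples. Moreover, SDR constrains only an expectation. As \citet{heller} and \citet{nie} observe, a rule that is optimal under such a constraint can have highly variable realized loss, and BAS shares this feature.

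\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2011)]{agarwal} A.~Agarwal, D.~Foster, D.~Hsu, S.~Kakade and A.~Rakhlin. Stochastic convex optimization with bandit feedback. \emph{NeurIPS}, 2011.
\bibitem[Aldirawi et al.(2026)]{aldirawi} T.~Aldirawi, Y.~Li and W.~Guo. Conformal risk control under non-monotone losses: theory and finite-sample guarantees. arXiv:2604.01502, 2026.
\bibitem[Angelopoulos(2026)]{angelopoulos} A.~N.~Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.
\bibitem[Angelopoulos et al.(2024)]{crc} A.~N.~Angelopoulos, S.~Bates, A.~Fisch, L.~Lei and T.~Schuster. Conformal risk control. \emph{ICLR}, 2024.
\bibitem[Bai and Jin(2026)]{bai} T.~Bai and Y.~Jin. Conformal selective prediction with general risk control. arXiv:2603.24704, 2026.
\bibitem[Boucheron et al.(2005)]{bbl} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
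\bibitem[Boucheron et al.(2013)]{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Heller and Rosset(2021)]{heller} R.~Heller and S.~Rosset. Optimal control of false discovery criteria in the two-group model. \emph{JRSS B}, 83, 2021.
\bibitem[Jin and Cand\`es(2023)]{jin} Y.~Jin and E.~J.~Cand\`es. Selection by prediction with conformal p-values. \emph{JMLR}, 24, 2023.
\bibitem[Keane and O'Brien(1994)]{keane} M.~S.~Keane and G.~L.~O'Brien. A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation}, 4, 1994.
\bibitem[Marshall(1970)]{marshall} A.~W.~Marshall. Discussion of Barlow and van Zwet's paper. In \emph{Nonparametric Techniques in Statistical Inference}. Cambridge University Press, 1970.
\bibitem[Nie and Wu(2023)]{nie} Y.~Nie and Y.~Wu. Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809, 2023.
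\bibitem[Qin et al.(2025)]{qin} J.~Qin et al. Revamping conformal selection with optimal power: a Neyman--Pearson perspective. arXiv:2502.16513, 2025.
\bibitem[Rossellini et al.(2025)]{rossellini} R.~Rossellini, J.~A.~Soloff, R.~F.~Barber, Z.~Ren and R.~Willett. Can a calibration metric be both testable and actionable? arXiv:2502.19851, 2025.
\bibitem[Solomon et al.(2026)]{solomon} I.~Solomon, E.~Roquain, S.~Rosset and R.~Heller. Selecting informative conformal prediction sets with an optimized FCR-controlled approach. arXiv:2605.22004, 2026.
\bibitem[Topkis(1978)]{topkis} D.~M.~Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 1978.
\bibitem[Wang et al.(2026)]{wang} R.~Wang, T.~Bai, Y.~Shen, X.~Yu, Y.~Yang and A.~Y.~Yang. Power-optimal risk control via standardized margin calibration. arXiv preprint, November 2026.
\end{thebibliography}

\appendix
\section{Technical Proofs}

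\subsection{Proof of Theorem~\ref{thm:valid}}

Assume $N\ge16$. Condition on folds 1--2 if $m\le N$, and on folds 1--3 otherwise. The $\hat\rho_i\in[0,1]$ are then i.i.d.\ and independent of $\bar L(\widetilde S)$. Let $\rho$ be their mean.

If $m\le N$, the weights $\alpha$ are invariant under permutations of the batches. Every batch of the pool therefore has the same expected loss, and $\E\bar L(\widetilde S)=\rho$. If $m>N$, selecting the test points in a set $A$ with $P(A)>0$ has SDR at most $\E[L\mid X\in A]\le\E\widehat Q_i(A)$. Null sets have SDR zero. In both cases $\E\bar L(\widetilde S)\le\rho$. Independence gives
\[
\E\bar L(\widehat S)\le\rho\min\Big\{1,\Big(\frac{1-\rho}{1-q}\Big)^K\Big\}.
\]
This is at most $q$ if $\rho\le q$. It is also at most $q$ if $\rho>q$, because $x(1-x)^K$ decreases on $[1/(K+1),1]\supseteq[q,1]$. \qed

\subsection{Preliminaries for the power analysis}

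Constants $C,c>0$ depend only on $q$ and $\gamma$. Let $U$ be the conditional probability that an independent observation ranks above the given one. Then $U$ is uniform on $(0,1)$, the ranking is by increasing $U$, and $Z$ is almost surely a nonincreasing function of $U$. Write $\1_t=\1\{U\le t\}$. A \emph{top set} of a batch has the form $\{j:U_j\le t\}$.

A pair $\theta=(l,r)$ of $[0,1]$-valued functions is \emph{regular} if $\E r\ge\gamma/2$. It is \emph{monotone} if $l$ is a nondecreasing and $r$ a nonincreasing function of $U$. In the lemmas the batch size $M$ is arbitrary, and $P_M$ is the empirical measure.

\paragraph{Standard inequalities}
Put $\Omega(\xi)=\sup_t|(P_M-P)\xi\1_t|$. We use the following facts; see \citet{bbl,blm}.
\begin{enumerate}
\item[(F1)] For $p\in\{2,4\}$, $\E\Omega(\xi)^p\le CM^{-p}\E(\sum_j\xi_j^2)^{p/2}$. This follows from symmetrization and the inequalities of Doob and Khintchine.
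\item[(F2)] For $\xi\in[0,1]$ and $M\ge16$,
$\E\sup_t(\sqrt{P_M\xi\1_t}-\sqrt{P\xi\1_t})^2\le C\log\log M/M$.
\item[(F3)] On a class of sets of bounded VC dimension, $\E\sup_A|P_M(A)-P(A)|^2\le C/M$. With probability at least $1-1/M$, all its sets satisfy $P_M(A)\le2P(A)+C\log M/M$.
\item[(F4)] For i.i.d.\ vectors $\xi_b\in\mathbb R^p$, Nemirovski's inequality and the triangle inequality give
\[
\E\Big\|\frac1B\sum_{b=1}^B\xi_b-\E\xi_1\Big\|_\infty\le C\min\{1,\sqrt{\log(2p)/B}\}\,(\E\|\xi_1\|_\infty^2)^{1/2}.
\]
\end{enumerate}
To obtain (F2), fix $x\ge1$ and $v=2^i/M$ with $0\le i\le\lceil\log_2M\rceil$. Talagrand's inequality and (F1) bound $|(P_M-P)\xi\1_t|$ by $C(\sqrt{vx/M}+x/M)$ on $\{t:P\xi\1_t\le v\}$, except with probability $e^{-x}$. If these bounds hold for all $i$, the supremum in (F2) is at most $Cx/M$. A union bound and integration over $x$ finish the argument.

We often write a monotone function as an integral of indicators of its level sets, and call this the \emph{layer formula}. We also use the elementary bound
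\begin{equation}\label{eq:ratio}
|\rho-a/b|\le(|a-a'|+|b-b'|)/b\qquad\text{if }\rho\in[0,1],\ \rho b'=a',\ b>0 .
\end{equation}

\paragraph{The power functional}
Let $\kappa=\E[1/(1\vee\sum_jW_j)\mid X_1,\dots,X_M]$. Define $\kappa_{-j}$ in the same way with unit $j$ omitted, and put $\kappa^\circ=1/(1\vee\sum_jr_j)$. Then $\kappa\le\kappa_{-j}\le2\kappa$, and Jensen's inequality gives $\kappa^\circ\le2\kappa$. For a regular pair, the binomial lower tail yields
\begin{equation}\label{eq:kappa}
\E(M\kappa)^4\le C .
\end{equation}
This remains true conditionally on any two units, and when different units use different regular pairs. Applying \eqref{eq:ratio} and $\operatorname{Var}(W_j)\le r_j$ gives
\begin{equation}\label{eq:lin}
\max_S|\Pi_r(S)-\Pi_r^\circ(S)|\le2\sqrt{\kappa^\circ}.
\end{equation}

The function $\Pi_r(S)$ is affine in each $r_j$, with slope $v_j(S)$ satisfying $|v_j(S)|\le\kappa_{-j}$. Changing one coordinate at a time gives
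\begin{equation}\label{eq:hybrid}
\Pi_r(S)-\Pi_{r'}(S)=\sum_j(r_j-r'_j)v_j(S),
\end{equation}
where the $j$th slope uses $r$ before $j$ and $r'$ after $j$. For regular pairs it follows that $\E\max_S|\Pi_r(S)-\Pi_{r'}(S)|\le C\|r-r'\|_\infty$.

Finally, put $H_r(A)=\E[r\1_A]/\E r$ and $Q_l(A)=\E[l\mid X\in A]$, with $Q_l=0$ on null sets. By \eqref{eq:ratio} and (F1) with $\xi=W$,
\begin{equation}\label{eq:top}
\E\sup_t\big|\Pi_r(\{j:U_j\le t\})-H_r(\{U\le t\})\big|^2\le C/M .
\end{equation}

\subsection{Properties of the batch rule}

The first lemma says that a small optimal set contains only small losses. This offsets the random denominator in SDR.

\begin{lemma}[Self-bounding]\label{lem:self}
Let $\theta$ be regular, and let $S$ maximize $J_\lambda$ with $R=|S|\ge1$. Then $\lambda\bar l(S)\le\kappa R$ and $\max_{j\in S}l_j\le4\kappa R$. If $\lambda\le1/2$, then $4\kappa R\ge1$. Moreover, $\operatorname{Var}\Phi_\lambda\le C/M$. The same holds for $\Pi^\circ$ with $\kappa^\circ$ in place of $\kappa$.
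\end{lemma}

\begin{proof}
We have $\omega_j\le\kappa$, so comparison with the empty set gives the first bound. The full batch has $\Pi_r\ge1-\kappa$. If $\lambda\le1/2$, comparison with the full batch gives $\kappa R\ge1/2-\kappa$, and hence $4\kappa R\ge1\ge l_j$. If $\lambda>1/2$, comparison with $S\setminus\{j\}$ gives $\lambda(l_j-\bar l(S))\le\kappa(R-1)$. Hence $\lambda l_j\le2\kappa R$.

For the variance, resample unit $j$ and use $S\setminus\{j\}$ in the new batch. Removing $j$ lowers $\Pi_r$ by at most $\kappa$, and so does increasing its denominator by at most one. If $R\ge2$, the term $\lambda\bar l$ rises by at most $\lambda\bar l(S)/(R-1)\le2\kappa$. Otherwise it does not rise. The new maximum therefore satisfies $\Phi_\lambda-\Phi_\lambda^{(j)}\le4\kappa$. The Efron--Stein inequality gives $\operatorname{Var}\Phi_\lambda\le\sum_j\E(\Phi_\lambda-\Phi_\lambda^{(j)})_+^2\le C/M$. For $\Pi^\circ$, repeat the proof with $W_j=r_j$.
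\end{proof}

The next lemma shows that a logarithmic grid around a pilot multiplier loses little. Part~(b) uses a three-point argument familiar from noisy convex optimization \citep{agarwal}.

\begin{lemma}[Choice of multiplier]\label{lem:dual}
\leavevmode
\begin{enumerate}
\item[(a)] Let $p_\lambda,\rho_\lambda\in[0,1]$ for $\lambda\in[0,1/q]$, and put $T_\lambda(x)=p_\lambda+x(q-\rho_\lambda)$. Suppose that $f(x):=T_x(x)\ge\max\{xq,T_\lambda(x)\}$ for all $x,\lambda\in[0,1/q]$. For every $\lambda_0$, some probability vector $\alpha$ on $\Lambda(\lambda_0)$ satisfies
\[
\sum\alpha_\lambda\rho_\lambda\le q,\qquad\sum\alpha_\lambda p_\lambda\ge2\min f-f(\lambda_0)-1/N .
\]
\item[(b)] Let $f$ be a random Lipschitz convex function on $[0,1/q]$, with continuous mean $\bar f$, minimizer $\hat\lambda$, and pointwise variance at most $s^2$. Then $\E\min f\ge\min\bar f-Cs$ and $\E\bar f(\hat\lambda)\le\min\bar f+Cs$.
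\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $g_\lambda=q-\rho_\lambda\in[-1,1]$. Since $f(1/q)\ge1$, we have $g_{1/q}\ge0$. If $g_0\ge0$, use the point mass at zero. Otherwise there are adjacent grid points $a<b$ with $g_a<0\le g_b$. Mix them so that the average slope is zero. The mixture of $T_a$ and $T_b$ is then the constant $\sum\alpha_\lambda p_\lambda$, which is at least $T_a(b)\vee T_b(a)$.

If $\lambda_0\le a$, then $b-a\le a-\lambda_0+1/N$ and $|g_a|(a-\lambda_0)\le f(\lambda_0)-f(a)$. Hence $T_a(b)\ge2f(a)-f(\lambda_0)-1/N$. The remaining case, $\lambda_0\ge b$, is symmetric.

(b) Normalize so that $\min\bar f=\bar f(\lambda^*)=0$, and fix $x>0$. Let $b\ge\lambda^*$ be the largest point with $\bar f(b)\le x$, and put $a=(\lambda^*+b)/2$. Except with probability $27s^2/x^2$, we have $|f-\bar f|\le x/3$ at $\lambda^*$, $a$ and $b$. On $[\lambda^*,b]$, convexity then gives $f\le4x/3$ and
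\[
f(\lambda)\ge2f(a)-f(2a-\lambda)\ge-2x .
\]
If $b<1/q$, then $f(b)\ge2x/3>f(\lambda^*)$, so $f$ is strictly increasing beyond $b$. Treating the left side in the same way,
\[
\mathbb P\{\min f<-2x\text{ or }\bar f(\hat\lambda)>x\}\le54s^2/x^2 .
\]
Integrating this tail bound proves both claims.
\end{proof}

Part~(a) applies to the pool averages of $(\Pi_r(S_\lambda),\bar l(S_\lambda))$, and also to their expectations. We next compare different batch sizes. Write $\Phi^\circ_\lambda$ for the maximum computed with $\Pi^\circ$.

\begin{lemma}[Large batches]\label{lem:large}
Let $\theta$ be regular, and compute $S_\lambda,A_\lambda$ with $\Pi^\circ$. There is a random variable $d$ with $\E d^2\le C/M$ such that, whenever $S_\lambda\ne\emptyset$,
\begin{equation}\label{eq:large}
|\Pi_r^\circ(S_\lambda)-H_r(A_\lambda)|\le C(d+1/M),\qquad
P(A_\lambda)\,|Q_l(A_\lambda)-\bar l(S_\lambda)|\le2d\max_{j\in S_\lambda}l_j .
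\end{equation}
Both $\E\Phi_\lambda$ and $\E\Phi^\circ_\lambda$ lie within $C/\sqrt M$ of $\phi_\lambda=\sup_A\{H_r(A)-\lambda Q_l(A)\}$.
\end{lemma}

\begin{proof}
Consider the sets $A\cap\{l>y\}$ and $A\cap\{r>y\}$, where $y\in\mathbb R$ and $A$ is a possible value of $A_\lambda$ or the whole space. They are Boolean combinations of a bounded number of half-spaces in $(l,r,U)$, so they have bounded VC dimension. Let $d$ be the supremum of $|P_M-P|$ over them. The layer formula, \eqref{eq:ratio} and (F3) give the first assertion.

Let $R=|S_\lambda|$. If $R/M\le2d$, then $\Phi_\lambda^\circ\le2dM\kappa^\circ$, while $\phi_\lambda\ge0$. Otherwise $P(A_\lambda)\ge R/(2M)$, and \eqref{eq:large} with Lemma~\ref{lem:self} gives
\[
\Phi^\circ_\lambda\le\phi_\lambda+C(d+1/M)+16\lambda dM\kappa^\circ .
\]
By \eqref{eq:kappa}, $\E\Phi_\lambda^\circ\le\phi_\lambda+C/\sqrt M$. Conversely, for fixed $A$ the set $S=\{j:X_j\in A\}$ satisfies
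\begin{equation}\label{eq:fixed}
\E\Pi_r(S)=H_r(A)\{1-(1-\E r)^M\},\qquad\E\bar l(S)\le Q_l(A).
\end{equation}
Hence $\E\Phi_\lambda\ge\phi_\lambda-C/\sqrt M$. Now apply \eqref{eq:lin}.
\end{proof}

The next lemma is the key to Theorem~\ref{thm:power}(a). It shows that a monotone rule responds only to integrated errors. Its first step is a comparative statics argument in the style of \citet{topkis}.

\begin{lemma}[Sensitivity to integrated errors]\label{lem:transfer}
Let $\theta=(l,r)$ be regular and monotone, and compute $S_\lambda$ with $\Pi_r$. Then $S_\lambda$ is a top set. There is a finite measure $\nu$ on $(0,1]$ such that, for every bounded function $g$ of $U$,
\[
\E\bar g(S_\lambda)=\int\Big(\int_0^tg\Big)\nu(dt),\qquad\int\{t+l(t-)\}\,\nu(dt)\le C .
\]
If $r',r''$ are $[0,1]$-valued functions of $U$ with means at least $\gamma/2$, then
\[
|\E\Pi_{r'}(S_\lambda)-\E\Pi_{r''}(S_\lambda)|\le C\sup_t\Big|\int_0^t(r'-r'')\Big| .
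\]
\end{lemma}

\begin{proof}
Given the batch, $\omega_i-\omega_j=(r_i-r_j)\E[1/(1+\sum_{k\ne i,j}W_k)]$. The index is therefore nonincreasing in $U$, and $S_\lambda$ is a top set.

\emph{Monotonicity.} Fix all units except $j$, and write $S(u)$ and $J^u$ for $S_\lambda$ and $J_\lambda$ when $U_j=u$. Let $T_k$ be the top $k$ of the other units. Then $S(u)$ belongs to the list
\[
T_0\cup\{j\},\ \dots,\ T_{M-1}\cup\{j\},\ T_0,\ \dots,\ T_{M-1}.
\]
The weight $w(S)=\1\{j\in S\}/(1\vee|S|)$ is nonincreasing along this list. So is the slope $v_j(S)$, whatever success probabilities the other units have. Indeed, let $a_k=\sum_{i\in T_k}W_i$ and $a=\sum_{i\ne j}W_i$. The slopes for $T_k\cup\{j\}$ and $T_k$ are the expectations of
\[
\frac{a_k+1}{a+1}-\frac{a_k}{1\vee a}\ge0\qquad\text{and}\qquad\frac{a_k}{a+1}-\frac{a_k}{1\vee a}\le0,
\]
and both are nonincreasing in $k$.

Up to a term free of $u$, we have $J^u(S)=r(u)v_j(S)-\lambda l(u)w(S)$. If $S$ precedes $S'$ in the list, $J^u(S)-J^u(S')$ is therefore nonincreasing in $u$. This remains true after subtracting $\beta\sum_{i\in S}U_i$ from the objective, for $\beta>0$. For any two values of $u$ and small enough $\beta$, the corresponding sets $S(u)$ are the unique maximizers of the perturbed objectives. Hence $S(u)$ moves only forward in the list as $u$ increases.

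Apply \eqref{eq:hybrid} to $r',r''$ and condition on the other units in the $j$th term. The function $u\mapsto v_j(S(u))$ is nonincreasing and bounded in absolute value by the corresponding $\kappa_{-j}$. By the layer formula, the conditional mean of that term is at most $3\kappa_{-j}\sup_t|\int_0^t(r'-r'')|$ in absolute value. Summing over $j$ and using \eqref{eq:kappa} proves the last claim.

\emph{The measure $\nu$.} Let $S_1,\dots,S_p$ be the successive sets containing $j$ that $S(u)$ takes on intervals of positive length. Let $t_1<\dots<t_p$ be the right endpoints of these intervals. Put $w_i=w(S_i)$ and $w_{p+1}=0$. For almost every $u$,
\[
w(S(u))=\sum_{i=1}^p(w_i-w_{i+1})\1\{u<t_i\}.
\]
By exchangeability, $\nu=M\,\E\sum_i(w_i-w_{i+1})\delta_{t_i}$ gives the stated representation. Taking $g=1$ shows that $\int t\,\nu(dt)\le1$. By \eqref{eq:kappa}, it remains to prove, when $p\ge1$, that
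\begin{equation}\label{eq:tele}
\sum_{i=1}^p(w_i-w_{i+1})\,l(t_i-)\le6\kappa_{-j}.
\end{equation}

If $\lambda\le1/2$, the sum is at most $w_1\le4\kappa_{-j}$ by Lemma~\ref{lem:self}. Otherwise put $S_{p+1}=S_1\setminus\{j\}$, which comes after $S_p$ in the list. Let $J^*$ be the objective when unit $j$ has loss $0$ and success probability $1$, so that
\[
J^*(S)=J^u(S)+\{1-r(u)\}v_j(S)+\lambda l(u)w(S).
\]
Optimality of $S_i$ as $u\uparrow t_i$ gives $J^*(S_i)-J^*(S_{i+1})\ge\lambda l(t_i-)(w_i-w_{i+1})$. The left sides sum to $J^*(S_1)-J^*(S_1\setminus\{j\})$. The power part of this difference is at most $\kappa_{-j}$. With $R=|S_1|$, the loss part is zero if $R=1$. Otherwise, by Lemma~\ref{lem:self}, it is
\[
\frac{\lambda\sum_{i\in S_1\setminus\{j\}}l_i}{R(R-1)}\le\frac{\kappa_{-j}R}{R-1}\le2\kappa_{-j}.
\]
Dividing by $\lambda>1/2$ proves \eqref{eq:tele}.
\end{proof}

\subsection{The isotonic working model}

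Assume the conditions of Theorem~\ref{thm:power}(a), and regard $l_0(Z),r_0(Z)$ as functions of $U$. Define
\[
\theta_1=(l_1,r_1)=\big(\eps+(1-\eps)l_0(Z),\ (1-\eps)r_0(Z)\big),\qquad\delta=\eps+\Delta .
\]
Both $\theta_1$ and $\hat\theta$ are monotone. Put $G_1(t)=\int_0^tl_1$, $\widehat G(t)=\int_0^t\hat l$ and $\psi(t)=t+\hat l(t)\ge\eps$. We measure the estimation error by
\[
\tau=\sup_t\frac{|\widehat G(t)-G_1(t)|}{\psi(t)}+\sup_t\Big|\int_0^t(\hat r-r_1)\Big| .
\]

\begin{lemma}[Weighted isotonic error]\label{lem:iso}
We have $\E\tau\le C\delta$. For every $t\in(0,1]$,
$\E\{\widehat G(t)-G_1(t)\}_+\le C\delta\{t+l_1(t-)\}$.
\end{lemma}

\begin{proof}
The function $\hat l$ is the isotonic fit of $L'=\eps+(1-\eps)L$ on fold~1. Put $G(t)=PL'\1_t$, $G_N(t)=P_NL'\1_t$ and $\widehat G_N(t)=P_N\hat l\1_t$. The greatest convex minorant characterization gives $\widehat G_N\le G_N$, with equal left limits at the endpoints of each level interval of $\hat l$.

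Let $d=\Omega(1)$ and $\eta=\sup_t|\sqrt{G_N(t)}-\sqrt{G(t)}|$. By (F1) and (F2), $\E(d^2+\eta^2)\le C\eps^2$. Moreover,
\[
|G(t)-G_1(t)|\le\Delta t,\qquad|\widehat G_N(t)-\widehat G(t)|\le2d\,\hat l(t),\qquad2\sqrt{\widehat G_N(t)}\le\psi(t)+d .
\]
The second bound is the layer formula, and the third uses $\widehat G_N(t)\le\hat l(t)(t+d)$. Since $\sqrt{\widehat G_N}\le\sqrt G+\eta$, we obtain
\[
\widehat G(t)-G_1(t)\le2d\psi(t)+\eta\{\psi(t)+d\}+\Delta t .
\]

For the other direction, take a level interval on which $\hat l=y$. At either endpoint $t$ we have $\sqrt{G(t)}\le\sqrt{\widehat G_N(t-)}+\eta$, so
\[
G_1(t)-\widehat G(t)\le2dy+\eta(t+y+d)+\eta^2+\Delta t .
\]
On the interval, the left side is convex and the right side is affine. The inequality therefore holds throughout it. The first term of $\tau$ is thus at most $2d+\eta+\Delta+(\eta d+\eta^2)/\eps$, which has mean at most $C\delta$. The same argument applies to $1-\hat r$, the isotonic fit of $\eps+(1-\eps)(1-W)$. Since its weight function is at most $2$, it bounds the second term.

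Now fix $t<1$ and let $\eta_t=\sup_{s\le t}|\sqrt{P_N[s,t]}-\sqrt{t-s}|$. By (F2) with the order reversed, $\E\eta_t^2\le C\eps^2$. Each nonempty set $\{u\le t:\hat l(u)>y\}$ is an interval ending at $t$. The layer formula and Minkowski's inequality give
\[
\sqrt{\widehat G(t)}\le\sqrt{\widehat G_N(t)}+\eta_t\le\sqrt{G(t)}+\eta',\qquad\eta'=\eta+\eta_t .
\]
Using $G(t)\le t\{l_1(t)+\Delta\}$, we get
\[
\widehat G(t)-G_1(t)\le\eta'\{t+l_1(t)\}+2\eta'^2+2\Delta t .
\]
Take expectations and use $l_1\ge\eps$. Continuity of $\widehat G-G_1$ and bounded convergence allow passage to left limits, including at $t=1$.
\end{proof}

The weights in \eqref{eq:lp} depend on the test batch, so we also need bounds that are uniform in $\lambda$. For a fresh batch, compute $S_\lambda$ under $\hat\theta$ with $\Pi$, and put
\[
D_\lambda=\bar l_1(S_\lambda)-\bar{\hat l}(S_\lambda),\qquad D'_\lambda=\Pi_{\hat r}(S_\lambda)-\Pi_{r_1}(S_\lambda).
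\]

\begin{lemma}[Batch fluctuations]\label{lem:env}
Condition on fold~1, and suppose that $\hat\theta$ and $\theta_1$ are regular. Then
\[
\E\sup_\lambda(D_\lambda^2+D_\lambda'^2)\le C\Big(\tau^2+\frac{1+\tau/\eps}M\Big),\qquad
\E\sup_\lambda\frac{\bar l_1(S_\lambda)}{1\vee|S_\lambda|}\le C\,\frac{1+\tau/\eps}M .
\]
\end{lemma}

\begin{proof}
The bound for $D'_\lambda$ follows from \eqref{eq:top}, since $|H_{\hat r}-H_{r_1}|\le C\tau$ on the sets $\{U\le t\}$.

Let $\chi=(l_1-2\psi)_+/\psi^2$. For $y=2^i\eps$ with $i\ge0$, the set $I=\{\psi\le y,\ l_1>y\}$ is an interval. Hence $\int_I(l_1-y)\le\int_I(l_1-\hat l)\le2\tau y$. The integral of $\chi$ over $\{y/2<\psi\le y\}$ is therefore at most $8\tau/y$, and summing gives $\int\chi\le16\tau/\eps$. The function $\xi=(l_1-\hat l)/\psi$ satisfies $\xi^2\le8+2\chi$. Thus $\E\xi^2\le s^2:=8+32\tau/\eps$.

Put $\Gamma=\max_kMU_{(k)}/k+4M\kappa$, with $\kappa$ computed under $\hat r$. For $M,x\ge4$, a Chernoff bound gives $\mathbb P(U_{(k)}>xk/M)\le e^{-cxk}$, also conditionally on any two units. With \eqref{eq:kappa}, this shows that $\E\Gamma^4\le C$, again conditionally on any two units.

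Suppose that $R=|S_\lambda|\ge1$, and let $t=U_{(R)}$. Lemma~\ref{lem:self} gives $\psi(t)\le\Gamma R/M$. On $S_\lambda$ we have $l_1\le2\psi(t)+\psi(t)^2\chi$, so
\[
\bar l_1(S_\lambda)/R\le(2\Gamma+\Gamma^2P_M\chi)/M .
\]
Conditioning on one unit in each term of $P_M\chi$ proves the second claim.

Next, $\psi(\cdot)/\psi(t)$ is nondecreasing and at most one on $[0,t]$. The layer formula gives
\[
|D_\lambda|\le\Gamma\,\frac{|P_M(l_1-\hat l)\1_t|}{\psi(t)}\le\Gamma\{\tau+2\Omega(\xi)\}.
\]
It remains to show that $\E[\Gamma^2\Omega(\xi)^2]\le Cs^2/M$. Let $\xi'=\xi\1\{|\xi|\le s\sqrt M\}$ and $\xi''=|\xi-\xi'|$, so that
\[
\Omega(\xi)\le\Omega(\xi')+P_M\xi''+\E\xi'' .
\]
By (F1), $\E\Omega(\xi')^4\le Cs^4/M^2$, and Cauchy--Schwarz handles the first term. Also $\E\xi''\le s/\sqrt M$, which handles the third term and gives $\E(P_M\xi'')^2\le2s^2/M$. Expanding the square and conditioning on the units in each product shows that $\E[\Gamma^2(P_M\xi'')^2]\le C\E(P_M\xi'')^2$.
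\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}

We prove both parts together. For part~(b), put $\theta_1=\hat\theta$, $\tau=0$ and $\delta=\eps+\Delta$. Then $D_\lambda=D'_\lambda=0$, and the second bound of Lemma~\ref{lem:env} follows directly from Lemma~\ref{lem:self}. In both parts,
\[
l_P\le l_1+\Delta,\qquad|l_P-l_1|\vee|r_P-r_1|\le\delta,\qquad\eps\ge N^{-1/2}.
\]

It suffices to bound the power gap by $C\delta$. By enlarging $C$, we may assume that $\delta\le\gamma/4$ and that $N$ exceeds any given constant. By Lemma~\ref{lem:iso}, the event $\{\tau>\gamma/4\}$ has probability at most $C\delta$, so we may discard it. On its complement, $\theta_1$ and $\hat\theta$ are regular. In Steps 1--4, expectations are conditional on fold~1 unless stated otherwise. Define
\[
v(\theta)=\min_{0\le\lambda\le1/q}\{\lambda q+\E\Phi_\lambda\},
\]
computed under $\theta$ with $\Pi$ and batch size $m$.

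\paragraph{Step 1: the oracle}
Any rule with $\SDR\le q$ has power at most $\lambda q+\E\Phi_\lambda$, computed under $(l_P,r_P)$. By \eqref{eq:hybrid}, $V_m(P)\le v(\theta_1)+C\delta$.

In part~(a), apply Lemma~\ref{lem:dual}(a) to the expectations under $\theta_1$, with the grid centered at a minimizer. This gives a mixture of the rules $S_\lambda$ for $\theta_1$, with risk at most $q$ and power at least $v(\theta_1)-1/N$ under $\theta_1$. The mixture does not depend on fold~1. Let $\nu$ be the corresponding mixture of the measures in Lemma~\ref{lem:transfer}. Under $\hat\theta$, the same rule has power at least $v(\theta_1)-1/N-C\tau$ and risk at most $q+\tau'$, where
\[
\tau'=\int(\widehat G-G_1)_+\,d\nu .
\]
By Lemmas~\ref{lem:transfer} and~\ref{lem:iso}, $\tau'$ has unconditional mean at most $C\delta$. In part~(b), set $\tau'=0$. Since $\Phi_\lambda$ dominates the objective of any rule, we obtain in both parts
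\begin{equation}\label{eq:step1}
v(\hat\theta)\ge V_m(P)-C(\delta+\tau+\tau').
\end{equation}

\paragraph{Step 2: balancing}
For the pool that produces $\widetilde S$, let $f(\lambda)=\lambda q+B^{-1}\sum_b\Phi_{\lambda,b}$, with mean $\bar f$. Its pointwise variance is at most $C/N$ by Lemma~\ref{lem:self}, since $BM\ge N/2$. The pilot $\lambda_0$ minimizes an independent copy of $f$. By Lemma~\ref{lem:dual}, the value $\widehat V$ of \eqref{eq:lp} satisfies
\[
\E\widehat V\ge2\E\min f-\E\bar f(\lambda_0)-1/N\ge\min\bar f-C/\sqrt N .
\]
If $m\le N$, then $\min\bar f=v(\hat\theta)$. If $m>N$, the two differ by at most $C/\sqrt N$, by Lemma~\ref{lem:large} at sizes $N$ and $m$. Hence
\begin{equation}\label{eq:step2}
\E\widehat V\ge v(\hat\theta)-C\eps .
\end{equation}
The next two steps prove
\begin{equation}\label{eq:goal}
\Pow(\widetilde S)\ge\E\widehat V-C(\delta+\tau),\qquad\E(\hat\rho_i-q)_+\le C(\delta+\tau).
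\end{equation}

\paragraph{Step 3: the case $m\le N$}
Condition also on $\lambda_0$. In part~(a), Lemma~\ref{lem:transfer} for $\hat\theta$ gives $|\E D_\lambda|+|\E D'_\lambda|\le C\tau$. The grid has at most $C\log N$ points. By (F4) and Lemma~\ref{lem:env},
\begin{equation}\label{eq:unif}
\E\max_{\lambda\in\Lambda(\lambda_0)}\Big\{\Big|\frac1B\sum_bD_{\lambda,b}\Big|+\Big|\frac1B\sum_bD'_{\lambda,b}\Big|\Big\}
\le C\tau+C\sqrt{\frac{(1+\tau/\eps)\log\log N}{N}}\le C(\tau+\eps).
\end{equation}
In part~(b), the left side is zero. By symmetry of the batches,
\[
\Pow(\widetilde S)=\E\sum_\lambda\alpha_\lambda\frac1B\sum_b\Pi_{r_P}(S_{\lambda,b}).
\]
Replacing $r_P$ by $r_1$ using \eqref{eq:hybrid}, and then $r_1$ by $\hat r$ using \eqref{eq:unif}, proves the first half of \eqref{eq:goal}.

Let $\rho_i^X$ be the mean of $\hat\rho_i$ given the covariates of its pool. The constraint in \eqref{eq:lp}, the bound $l_P\le l_1+\Delta$ and \eqref{eq:unif} give $\E(\rho_i^X-q)_+\le C(\delta+\tau)$. Given the covariates, the losses are independent and $\operatorname{Var}(L\mid X)\le l_P(X)$. The conditional variance of $\hat\rho_i$ is therefore at most
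\[
\frac1{B^2}\sum_b\max_\lambda\frac{\bar l_P(S_{\lambda,b})}{1\vee|S_{\lambda,b}|}.
\]
Since $\hat l\ge\eps$, Lemma~\ref{lem:self} gives $1/|S_\lambda|\le4\kappa/\eps$ for nonempty $S_\lambda$. Together with Lemma~\ref{lem:env}, this yields
\[
\E(\hat\rho_i-\rho_i^X)^2\le\frac CN\Big(1+\frac{\tau+\Delta}\eps\Big)\le C(\delta+\tau)^2 .
\]
This proves the second half of \eqref{eq:goal}.

\paragraph{Step 4: the case $m>N$}
In part~(a), the index is nonincreasing in $U$, so each nonempty $A_\lambda$ has the form $\{U\le t\}$. In both parts we thus have $|H_{r_P}(A_\lambda)-H_{\hat r}(A_\lambda)|\le C(\delta+\tau)$. The first half of \eqref{eq:goal} follows from \eqref{eq:fixed} for the test batch and \eqref{eq:large} for fold~3.

By Chebyshev's inequality, $N\kappa^\circ\le4/\gamma$ on fold~3 except with probability $C/N$. Assume this and the relative bound in (F3). For nonempty $S_\lambda$, put $y=\max_{j\in S_\lambda}\hat l_j$ and $t=P(A_\lambda)$. Lemma~\ref{lem:self} gives $\eps\le y\le C|S_\lambda|/N$. For large $N$, (F3) then gives $|S_\lambda|/N\le4t$, and hence
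\[
\eps\le y\le Ct .
\]
By \eqref{eq:large}, $Q_{\hat l}(A_\lambda)\le\bar{\hat l}(S_\lambda)+Cd$. Also $Q_{\hat l}(A_\lambda)\le y\le Ct$. Write $Q=Q_{l_P}(A_\lambda)$. Then $Q\le Q_{\hat l}(A_\lambda)+\Delta+C\tau$, where in part~(a) we use $\psi(t)=t+y\le Ct$. The constraint in \eqref{eq:lp} now implies
\[
\sum_\lambda\alpha_\lambda Q_{l_P}(A_\lambda)\le q+C(d+\Delta+\tau).
\]
The number of audit points in $A_\lambda$ is $\mathrm{Binomial}(N,t)$. Given folds 1--3, we therefore have
\[
\E\{\widehat Q_i(A_\lambda)-Q\}_+\le\sqrt{\frac{2Q}{Nt}}+e^{-Nt}
\le C\sqrt{\frac{1+(\Delta+\tau)/\eps}N}+\frac C{N\eps}\le C(\delta+\tau).
\]
Averaging over $\alpha$ and fold~3 proves the second half of \eqref{eq:goal}.

\paragraph{Step 5: the audit}
The candidate set is withheld with probability at most $\sum_{i=1}^K\E(\hat\rho_i-q)_+/(1-q)$. Realized power lies in $[0,1]$. Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:goal}, the conditional power of $\widehat S$ is at least $V_m(P)-C(\delta+\tau+\tau')$. Averaging over fold~1 bounds the gap by $C\delta$, with $C$ independent of $m$. \qed

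\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a procedure with FDR at most $q$ on $\mathcal M$, and let $\mathfrak R$ be its largest power gap over $\mathcal M$. Constants now depend only on $q$.

\paragraph{The bound for all $m$}
For $i=0,1,2$, let $Y\sim\mathcal N(\mu_0-i/\sqrt n,1)$ be independent of $X$ under $P_i$. Write $p_i=P_i(Y<0)$, and choose $\mu_0$ so that $p_0=q$. For large $n$ these laws lie in $\mathcal M$, and $p_i-q\asymp n^{-1/2}$ for $i=1,2$.

Put $\beta_i=P_i(\widehat S=\emptyset)$. The FDR equals $p_i(1-\beta_i)$, so $\beta_i\ge1-q/p_i$. The power is at most $(1-\beta_i)(1-p_i^m)$, while $V_m(P_i)\ge(q/p_i)(1-p_i^m)$. Therefore
\[
\beta_0\le C\mathfrak R,\qquad\beta_1\ge cn^{-1/2},\qquad\beta_2\le C(\mathfrak R+n^{-1/2}).
\]
The densities $f_i$ of the observed data satisfy $f_1=e^{1/2}\sqrt{f_0f_2}$. Cauchy--Schwarz gives $\beta_1^2\le e\beta_0\beta_2$, and hence $\mathfrak R\ge cn^{-1/2}$.

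\paragraph{A family of nearly tied selection sizes}
Now let $m\ge n$, and take $Y\in\{-1,1\}$. Put $p=(1+q)/2$, $a=1/p-1$, $\lambda=1/p$ and
\[
G_*(t)=\frac{t^2}{t+a},\qquad l_*(t)=G_*'(t)=1-\frac{a^2}{(t+a)^2}.
\]
Then $G_*(1)=p$. On $[0,1]$ we have $l_*(t)\asymp t$, $l_*'\ge c$ and $1-l_*\ge c$.

Fix a smooth function $b:\mathbb R\to[0,1]$, supported in $[1,2]$, with $b(3/2)=1$. Let $t_i=2^{-i}$ and $\mathcal I=\{i:n^{-1/4}\le t_i\le qa/2\}$, so that $|\mathcal I|\asymp\log n$. For a small constant $c_1$, set
\[
h=c_1\sqrt{\log|\mathcal I|/n},\qquad G^{(i)}(t)=G_*(t)-h\,t_i\,b(t/t_i).
\]
Let $P_i$ have conditional loss $l^{(i)}=(G^{(i)})'$, and let $P_*$ have conditional loss $l_*$. Since $h/t_i\to0$ uniformly, for large $n$ each $l^{(i)}$ is increasing and $C$-Lipschitz. It has the same endpoint values and the same integral as $l_*$. Thus $P_i\in\mathcal M$. Moreover,
\begin{equation}\label{eq:kl}
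\mathrm{KL}(P_i\|P_*)\le\int_{t_i}^{2t_i}\frac{(l^{(i)}-l_*)^2}{l_*(1-l_*)}\le Ch^2 .
\end{equation}

Under $P_i$, the region $\{X\le t\}$ has mean loss $Q_i(t)=G^{(i)}(t)/t$ and population power $H_i(t)=\{t-G^{(i)}(t)\}/(1-p)$. Since $\{t-G_*(t)\}/(1-p)=\lambda G_*(t)/t$,
\[
\varphi_i(t):=H_i(t)-\lambda Q_i(t)=h\,t_i\,b(t/t_i)\Big(\frac1{1-p}+\frac\lambda t\Big).
\]
Set $\varphi_i(0)=0$. Then $0\le\varphi_i(t)\le Ch\,\1\{t_i<t<2t_i\}$ and $\varphi_i(3t_i/2)\ge2h/3$.

\paragraph{The oracle}
We have $Q_i(3t_i/2)\le q<p=Q_i(1)$. Randomize between the cutoffs $3t_i/2$ and $1$ so that $Q_i$ averages to $q$. The first cutoff has weight at least $(p-q)/p$. By \eqref{eq:fixed}, this rule has FDR at most $q$, and
\begin{equation}\label{eq:lo}
V_m(P_i)\ge\lambda q+ch-p^m .
\end{equation}

\paragraph{An arbitrary procedure}
Among sets of size $R$, the top set maximizes $J_\lambda$ under $P_i$. With $d=\Omega(1)$ for the test batch, we have $|U_{(k)}-k/m|\le d$ for all $k$. The Lipschitz bound shows that the mean conditional loss of the top set is within $C(d+1/m)$ of $Q_i(R/m)$, for every $R\ge1$. The function $H_i$ is also $C$-Lipschitz. Using \eqref{eq:top} and $\SDR\le q$, we obtain
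\begin{equation}\label{eq:hi}
\Pow(\widehat S)\le\lambda q+\E_i\varphi_i(|\widehat S|/m)+\frac C{\sqrt m}
\le\lambda q+Ch\,P_i(E_i)+\frac C{\sqrt m},
\end{equation}
where $E_i=\{t_i<|\widehat S|/m<2t_i\}$.

The events $E_i$ are disjoint, and the test covariates have the same law under every $P_i$. Fano's inequality and \eqref{eq:kl} give
\[
\min_{i\in\mathcal I}P_i(E_i)\le\frac{Cnh^2+\log2}{\log|\mathcal I|}=Cc_1^2+o(1).
\]
Subtracting \eqref{eq:hi} from \eqref{eq:lo} at the minimizing index, and using $m\ge n$, yields
\[
\mathfrak R\ge h\{c-Cc_1^2-o(1)\}-C/\sqrt n .
\]
Choose $c_1$ small. Since $h\asymp\sqrt{\log\log n/n}$, the second lower bound follows for large $n$. The matching upper bound is given by Theorems~\ref{thm:valid} and~\ref{thm:power}(a), with $\Delta=0$ and $\gamma=(1-q)/2$. \qed

\end{document}
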